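# Matching a Distribution in Polynomial Time: Sample Size Versus Accuracy for Log-Concave and Poincaré Designs

Claude

*Autonomous unpublished manuscript*

Matching quantiles estimation (MQE) seeks a linear combination of $p$ random variables whose distribution is closest to a target. We study how good a match can be computed in polynomial time from $n=p^a$ observations, as $p\to\infty$ with $a>1$ fixed. The variables are only required to satisfy a Poincaré inequality with a fixed constant, which covers all log-concave distributions. For $k/2<a<(k+1)/2$, we construct polynomial-time estimators whose excess matching error exceeds a number $R_k$ by at most any prescribed margin. This number is defined, for each target, by an extremal problem over bivariate distributions. No statistical query algorithm with polynomially many queries improves on $R_k$ in the worst case, although the exact MQE has vanishing excess error. The supremum of $R_k$ over targets is of order $k^{-3/2}$ for log-concave designs, and of order $k^{-1/2}$ under a Poincaré constant of at least 3. When an asymptotically perfect match exists, each target has a threshold sample size for reaching every fixed accuracy, with necessity again in the statistical query sense. For log-concave designs it is $p^{3/2}$ for the exponential target and $p^2$ for the uniform target, while for some targets no power of $p$ suffices.

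KEY WORDS: Cumulant tensor; Matching quantiles estimation; Representative portfolio; Statistical query; Sum of squares; Wasserstein distance.

## 1. INTRODUCTION

A bank that backtests its counterparty credit risk model may work with a representative portfolio, whose value should be distributed like that of the whole book. Sgouropoulos, Yao, and Yastremiz (2015) proposed to choose the weights by minimizing the mean squared difference between two sets of sample quantiles. They proved that the global minimizer is consistent when the number $p$ of trades is fixed. They also gave an iteration that decreases the criterion, and pointed out that it need not reach the global minimum. In their simulations, the out-of-sample match deteriorated when $p$ was large relative to $n$. This leaves open a question that decides what the method can deliver: with $n$ scenarios on $p$ trades, how good a match can actually be computed?

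We show that, for dependent designs satisfying a Poincaré inequality, the question reduces to one about pairs of random variables. Let $(U,H)$ be a pair in which the first $k$ conditional moments of $H$ given $U$ are standard normal. If $H$ is hidden in an unknown direction among many normal variables, and $n$ is polynomially smaller than $p^{(k+1)/2}$, then statistical query algorithms cannot locate it. They must use an independent normal variable in its place. Our main result is that this is the only obstruction. Once $n$ is polynomially larger than $p^{k/2}$, a polynomial-time estimator loses essentially no more on any such design than this substitution loses on the worst pair. The attainable accuracy is therefore a step function of $\log n/\log p$, which can jump only at multiples of $1/2$.

The reduction has two further consequences. First, an excess error of $\epsilon$ for all targets takes $p^{\Theta(\epsilon^{-2/3})}$ observations under log-concavity, against $p^{\Theta(\epsilon^{-2})}$ under a Poincaré inequality with a constant of at least 3. Second, if a perfect match exists and the target has a finite endpoint of polynomial order, one fixed power of $p$ suffices for every accuracy. Throughout, necessity is proved for statistical query algorithms and supported by a bound for low-degree polynomials. It is not proved for arbitrary polynomial-time algorithms.

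The MQE criterion also arises in regression with shuffled data. Its exact minimization is NP-hard (Pananjady, Wainwright, and Courtade 2018), and the approximation scheme of Hsu, Shi, and Sun (2017) takes time exponential in $p$. Azadkia and Balabdaoui (2024) studied unlinked regression in fixed dimension. Bartl and Mendelson (2022) and Mukherjee, Mukherjee, and Ghoshdastidar (2023) gave statistical guarantees for Wasserstein distances between projections in high dimension. Huang, Sellke, and Sun (2026) studied which in-sample projections of purely normal data can be found efficiently when $n$ is proportional to $p$.

The closest results are the sample size exponents known for models with normal or independent structure. These concern one non-normal direction with an independent normal complement (Diakonikolas, Kane, and Stewart 2017; Dudeja and Hsu 2024), independent components (Auddy and Yuan 2023), and multi-index regression with normal covariates (Damian, Lee, and Bruna 2025; Diakonikolas et al. 2025). From the last two papers we take the ideas of conditional moment matching and of enlarging a subspace step by step, and our lower bound follows the same line of work. What is new is that the exponent $k/2$ remains sufficient with no normal complement, no independence and no low-dimensional model. We also borrow the polynomials that Li and Liu (2021) used for Poincaré distributions, the moment certificates of Kothari and Steinhardt (2017), the treatment of odd-order tensors in Hopkins, Shi, and Steurer (2015), and the random contractions of Ma, Shi, and Steurer (2016).

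Section 2 defines the bivariate problem and the estimator. Section 3 gives the guarantee for the estimator, and Section 4 the matching lower bound. Section 5 evaluates the bivariate problem. The longer proofs are in three appendices.

## 2. METHODOLOGY

Let the target $Y$ have a fixed distribution with mean 0 and variance 1. Let the design $\mathbf X\in\mathbb R^p$ have unknown mean $\mu$ and unknown nonsingular covariance matrix $\Sigma$. Location can be matched by holding cash, so we work with centered combinations. Write $\mathcal W$ for the $L_2$-Wasserstein distance between the laws of its arguments, and $Q_\xi$ for the quantile function of $\xi$. The matching error of $\beta$ is

$$D(\beta)=\mathcal W\{Y,\beta'(\mathbf X-\mu)\}=\Big[\int_0^1\{Q_Y(\alpha)-Q_{\beta'(\mathbf X-\mu)}(\alpha)\}^2d\alpha\Big]^{1/2}.\tag{2.1}$$

Put $D^*=\min_\beta D(\beta)$, and call $D(\beta)-D^*$ the excess error. A minimizer satisfies $\beta'\Sigma\beta\le1$, because its quantile function is the $L_2$ projection of $Q_Y$ onto a ray.

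We observe random samples of size $n=\lfloor p^a\rfloor$ from the laws of $Y$ and $\mathbf X$, paired or not. The MQE criterion is

$$S_n(\beta)=\frac1n\sum_{j=1}^n\big[Y_{(j)}-\{\beta'(\mathbf X-\bar{\mathbf X})\}_{(j)}\big]^2,\tag{2.2}$$

where the subscript $(j)$ denotes an order statistic.

*Condition A.* The law of $\mathbf X$ belongs to a class $\mathcal C$, which is one of the following. Both classes contain laws of every dimension, with nonsingular covariance matrices.

(i) For a fixed $L\ge1$, the class $\mathcal P_L$ of laws such that $\operatorname{var}f(\mathbf X)\le L\,E\{\nabla f(\mathbf X)'\Sigma\nabla f(\mathbf X)\}$ for all smooth $f$.

(ii) The class $\mathcal{LC}$ of laws with a log-concave density.

Theorem 1.1 of Bizeul, Klartag, and Lehec (2026) states that $\mathcal{LC}\subset\mathcal P_L$ for a universal $L$. Both classes are closed under surjective affine maps, products, and weak limits with nonsingular covariance, and both contain the normal laws.

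From now on $G$ is a $N(0,1)$ variable independent of everything else. For $k\ge2$, let $\mathcal M_k$ consist of the pairs $(U,H)$ with law in $\mathcal C$, mean zero and identity covariance matrix, such that

$$E(H^j\mid U)=E(G^j)\quad\text{almost surely},\qquad j=1,\ldots,k.\tag{2.3}$$

Define

$$d(U,H)=\min_{b,s\in\mathbb R}\mathcal W(Y,bU+sH),\qquad R_k=\sup_{(U,H)\in\mathcal M_k}\{d(U,G)-d(U,H)\}.\tag{2.4}$$

As before, the minimum is attained with $b^2+s^2\le1$. The sequence $R_k$ is nonnegative and nonincreasing, and depends only on the target and on $\mathcal C$.

To describe the estimator we need some notation. For a symmetric tensor $T$ of order $m$, let $T(x^j)$ be its contraction with $j$ copies of a vector $x$. We identify $T$ with the homogeneous polynomial $T(x^m)$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ for the operator norm of a matrix. Put

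$$N(T)=|T|\ \text{ if } m\le2,\qquad N(T)=\sup_{|x|=1}|T(x)|\ \text{ if } m\ge3.$$

For polynomials, $f\preceq g$ means that $g-f$ is a sum of squares. Define

$$\|T\|_*=\min\{c\ge0:\ T(x^m)^2\preceq c^2|x|^{2m}\}.\tag{2.5}$$

Regard $T$ as a column vector. Then $\|T\|_*\le c$ if and only if there is a matrix $Q$ with $\langle x^{\otimes m},Qx^{\otimes m}\rangle=c|x|^{2m}$ for which $\left(\begin{smallmatrix}Q&T\\T'&c\end{smallmatrix}\right)$ is nonnegative definite. Hence $\|\cdot\|_*$ is a norm that can be minimized by semidefinite programming. It dominates $\sup_{|x|=1}|T(x^m)|$, and it is submultiplicative under multiplication of polynomials.

For a random vector $\mathbf Z$, define the cumulant tensors $K_m$ and the Appell tensors $A_j$ by

$$\log Ee^{x'\mathbf Z}=\sum_{m\ge1}\frac{K_m(x^m)}{m!},\qquad \frac{e^{x'z}}{Ee^{x'\mathbf Z}}=\sum_{j\ge0}\langle A_j(z),x^{\otimes j}\rangle,$$

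and put $T_j^F=E\{F(\mathbf Z)A_j(\mathbf Z)\}$. Both $K_m(x^m)$ and $T_j^F(x^j)$ are fixed polynomials in the moments

$$M_i(x)=E(x'\mathbf Z)^i,\qquad M_i^F(x)=E\{F(\mathbf Z)(x'\mathbf Z)^i\}.\tag{2.6}$$

Replacing these by sample means gives plug-in estimates.

The algorithm takes an integer $k\ge2$ and constants $\eta,\delta\in(0,1)$. Set

$$B=2\,k!\,(2L)^{k/2},\qquad \gamma=\delta/(8B),\qquad J=\lceil256/(\eta^2\gamma^3)\rceil+1.$$

Split the observations on $\mathbf X$ into batches $0,\ldots,J$ of size $\lfloor n/(J+1)\rfloor$.

*Step 1.* Compute the mean $\hat\mu$ and covariance matrix $\hat\Sigma$ of batch 0, and put $\mathbf Z=\hat\Sigma^{-1/2}(\mathbf X-\hat\mu)$. Let $\mathcal V_0$ consist of one subspace, the first coordinate axis.

*Step 2.* For $i=1,\ldots,J$ and each $V\in\mathcal V_{i-1}$, proceed as follows.

(a) The *test tensors* of $V$ are $K_m$ for $3\le m\le k$, and $T_j^F$ for $1\le j\le k$. Here $F(z)$ is $\cos(\xi'z)$ or $\sin(\xi'z)$, and $\xi$ runs over a $\delta/(4B)$-net of the unit ball of $V$.

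(b) For each test tensor, compute its plug-in estimate $\tilde T$ from batch $i$. Let $\hat T$ minimize $\|T-\tilde T\|_*$ over symmetric $T$ with $N(T)\le B$.

(c) Form a list of unit vectors from each $\hat T$. If $\hat T$ has order 1, list its direction. If it has order 2, list an orthonormal basis of eigenvectors. If it has order $m\ge3$, draw $\lceil(4p)^{1+32/\gamma^2}\rceil$ tensors $\Gamma$ of order $m-2$ with independent $N(0,1)$ entries. For each draw, list an orthonormal eigenbasis of the matrix $\hat T(\Gamma)$ obtained by contraction.

(d) Put $V$ in $\mathcal V_i$, together with $V+\operatorname{span}(v)$ for every listed $v$.

*Step 3.* Draw $z$ uniformly from the unit sphere. For each $V\in\mathcal V_J$, take an $\eta$-net of the ball of radius 2 in $V+\operatorname{span}(z)$. Let $\hat\beta$ minimize $S_n$ over the vectors $\hat\Sigma^{-1/2}\theta$ with $\theta$ in these nets.

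*Remark 1.*

(i) Every subspace has dimension at most $J+2$, so each net can be taken of bounded size. The running time is therefore polynomial in $n$. We count real arithmetic, elementary functions and normal draws at unit cost, and treat spectral decompositions and semidefinite programs as polynomial-time operations.

(ii) The degree of the polynomial grows as the accuracy increases, and our choice of $\delta$ comes from a compactness argument. The algorithm establishes what is attainable. It is not proposed for routine use.

(iii) Condition A excludes polynomial tails. We impose no sparsity or short-sale constraint on $\beta$.

## 3. ACCURACY OF THE ALGORITHM

We first show that the lists in Step 2(c) detect every direction in which a tensor is large.

*Lemma 1.* Let $N(\hat T)\le B$, and let $f$ be a unit vector with $|\hat T(f^m)|\ge\gamma B$. With probability at least $1-e^{-p}$, Step 2(c) lists a vector $v$ with $(v'f)^2\ge\gamma^3/128$.

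*Proof.* Put $T=\hat T/B$. The case $m=1$ is immediate. For $m\ge2$ let $M_0=T(f^{m-2})$, so that $|M_0|\le1$ and $|f'M_0f|\ge\gamma$.

Suppose that $M$ is symmetric and $\|M-M_0\|\le\gamma/4$. By Weyl's inequality, at most $16/\gamma^2$ eigenvalues of $M$ exceed $\gamma/2$ in modulus. Since $\|M\|\le2$ and $|f'Mf|\ge3\gamma/4$, the corresponding eigenvectors satisfy $2\sum_v(v'f)^2\ge\gamma/4$. One of them has the required property. For $m=2$, take $M=M_0$.

For $m\ge3$, write $T(\Gamma)=\sum_I\Gamma_IT_I$, where the $T_I$ are the matrix slices of $T$. Then $\|\sum_IT_I^2\|=N(T)^2\le1$. Inequality (A.2) in Appendix I gives $\|T(\Gamma)\|\le(2\log4p)^{1/2}$ with probability at least $1/2$. Put $\lambda=4(2\log4p)^{1/2}/\gamma$ and

$$\mathcal E=\{\|T(\Gamma)/\lambda-M_0\|\le\gamma/4\}.$$

If the mean of $\Gamma$ is shifted to $\lambda f^{\otimes(m-2)}$, then $\mathcal E$ has probability at least $1/2$. The likelihood ratio of this shift has second moment $e^{\lambda^2}$. By the Cauchy–Schwarz inequality, $P(\mathcal E)\ge e^{-\lambda^2}/4=(4p)^{-32/\gamma^2}/4$ without the shift. Hence $\mathcal E$ occurs for some draw with probability at least $1-e^{-p}$. □

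If computation is free, every $a>1$ suffices. We record the following benchmark, for which Bartl and Mendelson (2022) give quantitative bounds.

*Proposition 1.* Let Condition A hold and $a>1$. As $p\to\infty$,

$$\sup_{\beta'\Sigma\beta\le9}|S_n(\beta)^{1/2}-D(\beta)|\to0$$

in probability, uniformly over designs in $\mathcal C$. The excess error of a global minimizer of $S_n$ tends to 0 in the same sense.

*Theorem 1.* Let Condition A hold, let $k$ be an integer with $2\le k<2a$, and let $0<\epsilon<1/2$. The constants $\eta$ and $\delta$ can be chosen, depending only on $\mathcal C$, $k$ and $\epsilon$, so that the following holds with probability tending to 1 as $p\to\infty$, uniformly over designs in $\mathcal C$. There is a pair $(U,H)\in\mathcal M_k$ such that

$$d(U,H)\le D^*+\epsilon\qquad\text{and}\qquad D(\hat\beta)\le d(U,G)+\epsilon.\tag{3.1}$$

In particular, $D(\hat\beta)-D^*\le R_k+2\epsilon$.

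Proposition 1 and Theorem 1 are proved in Appendix I.

*Remark 2.*

(i) The exponent $k/2$ depends neither on $L$ nor on the margin $\epsilon$.

(ii) The target enters only in the final minimization. One list of candidates can be reused for any target.

(iii) The sort-and-regress iteration of Sgouropoulos, Yao, and Yastremiz (2015) never increases $S_n$. By Proposition 1, running it from $\hat\beta$ preserves (3.1) up to a term tending to 0.

## 4. A MATCHING LOWER BOUND

We use the statistical query model of Feldman et al. (2017), which describes procedures that see the data through averages. A query is a function $\psi:\mathbb R^p\to[0,1]$. If $E\psi(\mathbf X)=\pi$, an *admissible answer* is any number within

$$\max\big[1/n,\ \{\pi(1-\pi)/n\}^{1/2}\big]$$

of $\pi$. A *statistical query estimator* makes at most $p^C$ adaptive queries, for some fixed $C$, and returns a vector $\check\beta$. It may be randomized, may know the target, and has unlimited computing time.

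Fix $(U,H)\in\mathcal M_k$, and let $\mathbf G\sim N(0,I_{p-1})$ be independent of it. Let $P_0$ be the law of $(U,\mathbf G)$. For a unit vector $v\in\mathbb R^{p-1}$ and $\rho=(1-1/p)^{1/2}$, let $P_v$ be the law of

$$\mathbf X=\big(U,\ (I-vv')\mathbf G+v\{\rho H+(1-\rho^2)^{1/2}v'\mathbf G\}\big).\tag{4.1}$$

This design belongs to $\mathcal C$, and has mean zero and identity covariance matrix. It satisfies $D^*\le d(U,H)+(2/p)^{1/2}$.

*Theorem 2.* Let $k\ge2$, $(U,H)\in\mathcal M_k$ and $2a<k+1$. Let the design be $P_v$, with $v$ uniformly distributed on the sphere.

(i) For every statistical query estimator there are admissible answers under which, for every $\epsilon>0$, $P\{D(\check\beta)\ge d(U,G)-\epsilon\}\to1$ as $p\to\infty$.

(ii) There is $c>0$ such that, uniformly over polynomials $g$ of degree at most $p^c$ in the $n$ observations, $|Eg-E_0g|\le o(1)(\operatorname{var}_0g)^{1/2}$. Here $E$ includes the average over $v$, and the subscript 0 refers to $P_0$.

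Appendix II contains the proof. Taking a pair that nearly attains the supremum in (2.4), we obtain the trade-off.

*Corollary 1.* Let Condition A hold, $k\ge2$ and $k/2<a<(k+1)/2$. For every target and every $\epsilon>0$, the following hold with probability tending to 1.

(i) Some polynomial-time estimator has excess error at most $R_k+\epsilon$, uniformly over designs in $\mathcal C$.

(ii) Every statistical query estimator has excess error at least $R_k-\epsilon$, for some designs in $\mathcal C$ and some admissible answers.

*Remark 3.*

(i) The algorithm of Section 2 uses the sample directly. We do not claim that it can be implemented by statistical queries with the same $n$.

(ii) Theorem 2(ii) gives the customary evidence of hardness for algorithms that see the sample (Kunisky, Wein, and Bandeira 2019). Under $P_0$, every $\beta$ has $D(\beta)\ge d(U,G)$. By Proposition 1, an estimator that beat this value by a fixed margin under $P_v$ would distinguish the two models through its value of $S_n$. Low-degree polynomials do not separate them.

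(iii) If $2a=k+1$ is an integer, our upper and lower bounds are $R_k$ and $R_{k+1}$. We do not resolve these boundary cases.

## 5. THE ATTAINABLE GOODNESS OF MATCH

### 5.1 The Least Favorable Target

*Theorem 3.* There are universal constants $c,C>0$ such that, for all $k\ge2$,

$$ck^{-3/2}\le\sup_YR_k\le Ck^{-3/2}\quad\text{if }\mathcal C=\mathcal{LC},$$

$$ck^{-1/2}\le\sup_YR_k\le Ck^{-1/2}\quad\text{if }\mathcal C=\mathcal P_L\text{ and }L\ge3.$$

The suprema are over targets with mean 0 and variance 1.

In the sense of Corollary 1, the exponent $a$ needed for excess error $\epsilon$ on all targets is thus of order $\epsilon^{-2/3}$ for $\mathcal{LC}$. For $\mathcal P_L$ it is of order $\epsilon^{-2}$, whatever the value of $L\ge3$.

### 5.2 When a Perfect Match Exists

Suppose now that the law of $Y$ belongs to $\mathcal C$. Define

$$k^*=\min\{k\ge2:\ d(U,G)=0\text{ whenever }(U,H)\in\mathcal M_k\text{ and }d(U,H)=0\},$$

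with $k^*=\infty$ if there is no such $k$.

*Theorem 4.* Let Condition A hold, let the law of $Y$ belong to $\mathcal C$, and consider sequences of designs with $D^*\to0$.

(i) If $a>k^*/2$, then for every $\epsilon>0$ some polynomial-time estimator satisfies $P\{D(\hat\beta)\le\epsilon\}\to1$ along every such sequence. If $1<a<k^*/2$, there is $\epsilon>0$ for which no statistical query estimator achieves this under all admissible answers.

(ii) Suppose that $Y$ has a finite lower endpoint $y_0$, and that its distribution function satisfies $F_Y(y_0+2t)\le AF_Y(y_0+t)$ for all $t>0$. Then $k^*$ is bounded by a constant depending only on $A$.

(iii) For $\mathcal C=\mathcal{LC}$, the standardized exponential target has $k^*=3$, and the standardized uniform target has $k^*=4$.

(iv) There is a log-concave target with $k^*=\infty$, both for $\mathcal{LC}$ and for $\mathcal P_L$ with $L\ge3$.

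The endpoint condition in (ii) holds for the gamma, beta, Weibull and half-normal families. Theorems 3 and 4 are proved in Appendix III.

## APPENDIX I: PROOFS OF PROPOSITION 1 AND THEOREM 1

Call $\mathbf Z$ *regular* if $\|E\mathbf Z\mathbf Z'\|\le2$ and $\operatorname{var}f(\mathbf Z)\le2L\,E|\nabla f(\mathbf Z)|^2$ for all smooth $f$. Every 1-Lipschitz function $f$ of a regular vector satisfies (Bobkov and Ledoux 1997)

$$P\{|f(\mathbf Z)-Ef(\mathbf Z)|>t\}\le6e^{-t/\sqrt{2L}}.\tag{A.1}$$

Consequently, any sequence of one- or two-dimensional projections of regular vectors has a subsequence converging in $\mathcal W$ and in all moments. The limit is determined by its moments. In particular, $\mathcal M_k$ is compact.

We use three standard facts about random matrices. For symmetric $r\times r$ matrices $B_i$ and independent random signs or $N(0,1)$ variables $\varepsilon_i$,

$$P\Big(\Big\|\sum_i\varepsilon_iB_i\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|}\Big).\tag{A.2}$$

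If $S$ is a sum of independent nonnegative definite $r\times r$ matrices of norm at most $R$, then

$$P(\|S\|\ge t)\le r\,2^{-t/R}\qquad\text{for }t\ge6\|ES\|.\tag{A.3}$$

Both are in Tropp (2012). The third fact is decoupling: for independent signs, $E\|\sum_{i\ne j}\varepsilon_i\varepsilon_jB_{ij}\|\le CE\|\sum_{i\ne j}\varepsilon_i\tilde\varepsilon_jB_{ij}\|$, where $\tilde\varepsilon$ is an independent copy of $\varepsilon$ and $C$ is universal (de la Peña and Giné 1999).

*Lemma A.1.* Let $\mathbf Z$ be regular, $j\ge1$ and $|u|=1$. Then

$$|T_j^F|\le(2L)^{j/2}\{EF(\mathbf Z)^2\}^{1/2},\qquad |K_{j+1}(u)|\le\sqrt2\,j!\,(2L)^{j/2}.$$

Moreover, $M_{2l}(x)\preceq C|x|^{2l}$, where $C$ depends only on $l$ and $L$.

*Proof.* Let $S$ be a symmetric tensor of order $j$, and let $e_i$ be the coordinate vectors. The generating function shows that $EA_j(\mathbf Z)=0$ and $\partial_i\langle A_j,S\rangle=\langle A_{j-1},S(e_i)\rangle$. Since $A_0=1$, induction with the Poincaré inequality gives

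$$E\langle A_j(\mathbf Z),S\rangle^2\le(2L)^j|S|^2.$$

The first bound follows by the Cauchy–Schwarz inequality. Differentiating $\log Ee^{x'\mathbf Z}$ in direction $u$ gives $K_{j+1}(u)=j!\,T_j^F$ with $F(z)=u'z$. This proves the second bound.

The Poincaré inequality for $\langle S,\mathbf Z^{\otimes l}\rangle$ compares two quadratic forms in $S$, so their difference is a sum of squares. Substituting $S=x^{\otimes l}$ yields

$$M_{2l}-M_l^2\preceq2Ll^2|x|^2M_{2l-2}.$$

Lagrange's identity gives $M_l^2\preceq M_2M_{2l-2}\preceq2|x|^2M_{2l-2}$. The last assertion follows by induction on $l$. □

Thus every test tensor satisfies $N(T)\le B$. The next lemma is the source of the exponent $k/2$.

*Lemma A.2.* Let $a>1$ and $0\le m<2a$. Let $\tilde M_m^F$ be the sample version of $M_m^F$ based on $n\asymp p^a$ independent observations. Then $E\|\tilde M_m^F-M_m^F\|_*\to0$, uniformly over regular $\mathbf Z$ and functions $F$ with $|F|\le1$.

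*Proof.* By symmetrization, it suffices to bound $E\|g\|_*$ for

$$g(x)=\frac1n\sum_i\varepsilon_iF_i\,(x'\mathbf Z_i)^m,\qquad F_i=F(\mathbf Z_i),$$

where the $\varepsilon_i$ are random signs. In this proof, $\lesssim$ hides constants and powers of $\log p$.

Let $\Omega_l$ be the second moment matrix of $\mathbf Z^{\otimes l}$, and put

$$\mathbf a_{il}=(I+\Omega_l)^{-1/2}\mathbf Z_i^{\otimes l},\qquad \mathbf b_l=(I+\Omega_l)^{1/2}x^{\otimes l}.$$

Then $(x'\mathbf Z_i)^l=\mathbf a_{il}'\mathbf b_l$, $|\mathbf a_{il}|\le|\mathbf Z_i|^l$ and $\|E\mathbf a_{il}\mathbf a_{il}'\|\le1$. Lemma A.1 gives $|\mathbf b_l|^2=|x|^{2l}+M_{2l}\preceq C|x|^{2l}$.

Outside an event whose probability is smaller than any power of $1/p$,

$$\max_i|\mathbf Z_i|^2\lesssim p,\qquad\max_{i\ne j}|\mathbf Z_i'\mathbf Z_j|\lesssim p^{1/2},\qquad\Big\|\sum_i\mathbf a_{il}\mathbf a_{il}'\Big\|\lesssim n+p^l\quad(l\le m).\tag{A.4}$$

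The first two bounds follow from (A.1), conditioning on $\mathbf Z_j$ for the second. The third follows from (A.3) after truncating at the first bound. The exceptional event contributes $o(1)$ to $E\|g\|_*$, because $\|g\|_*\le\max_i|\mathbf Z_i|^m$, whose second moment is polynomial in $p$.

Now condition on a sample satisfying (A.4). Let $l=\lfloor m/2\rfloor$ and $B_i=F_i\mathbf a_{il}\mathbf a_{il}'$. Since $p^l\lesssim n$, we have $\|\sum_iB_i^2\|\lesssim np^l$.

If $m=2l$, then $g=\mathbf b_l'S\mathbf b_l$ with $S=n^{-1}\sum_i\varepsilon_iB_i$. Hence $g^2\preceq\|S\|^2|\mathbf b_l|^4$, and (A.2) gives $E\|g\|_*\lesssim(p^l/n)^{1/2}$.

If $m=2l+1$, then $g=x'\mathbf y$ with $\mathbf y=n^{-1}\sum_i\varepsilon_iF_i(x'\mathbf Z_i)^{2l}\mathbf Z_i$. Thus $g^2\preceq|x|^2|\mathbf y|^2$, and

$$n^2|\mathbf y|^2=\sum_iF_i^2|\mathbf Z_i|^2(\mathbf a_{i,2l}'\mathbf b_{2l})^2+(\mathbf b_l\otimes\mathbf b_l)'S(\mathbf b_l\otimes\mathbf b_l),$$

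where now $S=\sum_{i\ne j}\varepsilon_i\varepsilon_j(\mathbf Z_i'\mathbf Z_j)B_i\otimes B_j$. By (A.4), the first sum is $\preceq c_1|x|^{4l}$ with $c_1\lesssim p(n+p^{2l})$. The second term is $\preceq C\|S\|\,|x|^{4l}$.

Decoupling replaces $S$ by $\sum_j\tilde\varepsilon_jS_j\otimes B_j$, where $S_j=\sum_{i\ne j}\varepsilon_i(\mathbf Z_i'\mathbf Z_j)B_i$. By (A.2), $E\max_j\|S_j\|\lesssim p^{1/2}(np^l)^{1/2}$. Also,

$$\Big\|\sum_jS_j^2\otimes B_j^2\Big\|\le\max_j\|S_j\|^2\,\Big\|\sum_jB_j^2\Big\|.$$

A second application of (A.2) gives $E\|S\|\lesssim np^{l+1/2}$. Therefore

$$E\|g\|_*^2\lesssim p/n+p^m/n^2+p^{m/2}/n.$$

In both cases the bound is a negative power of $p$. □

*Proof of Proposition 1.* Let $\mathbf Z=\Sigma^{-1/2}(\mathbf X-\mu)$. By Lemma A.2 with $m=1,2$, its sample mean tends to 0 and its sample covariance matrix tends to $I$ in norm. Half-spaces have Vapnik–Chervonenkis dimension $p+1$, so their empirical probabilities converge uniformly.

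Thus, uniformly over $|\theta|\le3$, the empirical law of $\theta'\mathbf Z$ approaches its population law in Kolmogorov distance and in second moment. The population laws lie in a $\mathcal W$-compact set. Since weak convergence together with convergence of second moments is convergence in $\mathcal W$, a subsequence argument gives uniform convergence in $\mathcal W$. The empirical law of $Y$ also converges in $\mathcal W$, and the first assertion follows from the triangle inequality.

A minimizer of $S_n$ has sample variance at most $n^{-1}\sum_jY_j^2$, which tends to 1. It therefore satisfies $\beta'\Sigma\beta\le9$ with probability tending to 1. This gives the second assertion. □

For a scalar variable $H$, define polynomials $a_j$ by $e^{sy}/Ee^{sH}=\sum_ja_j(y)s^j$. If $H=f'\mathbf Z$, then $a_j(H)=\langle A_j(\mathbf Z),f^{\otimes j}\rangle$. Write $\kappa_m(H)$ for the $m$th cumulant.

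*Lemma A.3.* Given $\mathcal C$, $k$ and $\eta>0$, there is $\delta\in(0,1)$ with the following property. Let $(U_0,H_0)$ have law in $\mathcal C$, with mean and covariance matrix within $\delta$ of $0$ and $I$. Suppose that

$$|\kappa_m(H_0)|\le\delta\quad(3\le m\le k),\qquad|E\{e^{itU_0}a_j(H_0)\}|\le\delta\quad(|t|\le1,\ 1\le j\le k).\tag{A.5}$$

Then $(U_0,H_0)$ is within $\mathcal W$-distance $\eta$ of a member of $\mathcal M_k$.

*Proof.* Otherwise take counterexamples with $\delta\to0$. A subsequence converges, in $\mathcal W$ and in all moments, to a standardized pair $(U,H)$ with law in $\mathcal C$. The first $k$ moments of $H$ are normal.

The coefficients of $a_j$ are polynomials in the moments, so $E\{e^{itU}a_j(H)\}=0$ for $|t|\le1$. By (A.1), this function of $t$ is analytic in a strip around the real axis. It therefore vanishes for all real $t$, and $E\{a_j(H)\mid U\}=0$ for $1\le j\le k$. As $a_j$ has degree exactly $j$, each $E(H^j\mid U)$ with $j\le k$ is constant. Hence $(U,H)\in\mathcal M_k$, a contradiction. □

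The last lemma is a version of Sudakov's (1978) theorem on random projections.

*Lemma A.4.* Let $p\to\infty$ along regular vectors $\mathbf Z$ with $|E\mathbf Z|+\|\operatorname{cov}\mathbf Z-I\|\to0$. Let $e$ be any unit vectors, and let $z$ be uniform on the sphere. Then, with laws taken conditionally on $z$,

$$\mathcal W\{(e'\mathbf Z,z'\mathbf Z),(e'\mathbf Z,G)\}\to0\quad\text{in probability}.$$

*Proof.* Let $\tilde z$ be an independent copy of $z$. The second moment matrix of $z^{\otimes j}$ has squared Euclidean norm $E(z'\tilde z)^{2j}\le(2j/p)^j$. Hence every tensor $T$ of order $j$ satisfies

$$E\,T(z^j)^2\le|T|^2(2j/p)^{j/2}.$$

Let $m\ge3$. By Lemma A.1, $|K_m(e^{m-j})|=O(1)$ for $1\le j<m$, and $|K_m|^2=O(p)$. So every joint cumulant of order $m$ that involves $z'\mathbf Z$ tends to 0 in probability. The mean of the pair tends to 0 and its covariance matrix to $I$. The conclusion follows by passing to subsequences, as described after (A.1). □

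*Proof of Theorem 1.* Take $\eta=\epsilon/4$, and take $\delta$ from Lemma A.3. For uniformity, it suffices to consider an arbitrary sequence of designs in $\mathcal C$.

Condition on batch 0. By Lemma A.2 we may assume that $|E\mathbf Z|+\|\operatorname{cov}\mathbf Z-I\|=o(1)$, so $\mathbf Z$ is regular for large $p$. Let $\beta^*$ minimize $D$, and put $\theta^*=\hat\Sigma^{1/2}\beta^*$. Then $|\theta^*|^2\le2$. Also, $D(\hat\Sigma^{-1/2}\theta)=\mathcal W(Y,\theta'\mathbf Z)+o(1)$ uniformly over $|\theta|\le2$.

For a nonzero subspace $V$, write $\theta^*=\alpha e+w$, where $e\in V$ is a unit vector and $w\perp V$. Put $f=w/|w|$ if $w\ne0$. Call $V$ *terminal* if $|w|\le\eta$, or if $(e'\mathbf Z,f'\mathbf Z)$ satisfies (A.5). We first show that $\mathcal V_J$ contains a terminal subspace with probability tending to 1.

We follow a single chain $V_0\subset V_1\subset\cdots$ with $V_i\in\mathcal V_i$. If $V_{i-1}$ is terminal, put $V_i=V_{i-1}$. Otherwise there are two possibilities.

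- For some $3\le m\le k$, we have $|K_m(f^m)|>\delta$.
- For some $j\le k$ and $|t|\le1$, we have $|T_j^F(f^j)|>\delta/2$, with $F(z)=\cos(te'z)$ or $\sin(te'z)$. By Lemma A.1, moving $te$ to the nearest point of the net changes $T_j^F$ by at most $\delta/4$.

In either case, some test tensor $T$ of $V_{i-1}$, of order $m$ say, has $|T(f^m)|\ge\delta/4$. We can select it without looking at batch $i$.

The polynomials (2.6) have bounded norm $\|\cdot\|_*$, because $(M_l^F)^2\preceq M_{2l}\preceq C|x|^{2l}$. Lemma A.2 and submultiplicativity therefore give $\|\tilde T-T\|_*\to0$ in probability. Since $T$ is feasible in Step 2(b),

$$\|\hat T-T\|_*\le2\|\tilde T-T\|_*\to0.$$

With probability tending to 1, then, $|\hat T(f^m)|\ge\delta/8=\gamma B$, and Lemma 1 supplies a listed vector $v$ with $(v'w)^2\ge\eta^2\gamma^3/128$. Put $V_i=V_{i-1}+\operatorname{span}(v)$. The squared length of the projection of $\theta^*$ increases by at least $(v'w)^2$. As $|\theta^*|^2\le2$, this cannot happen $J$ times. Only $J$ estimates were used, so $V_J$ is terminal with probability tending to 1.

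Take $e$, $w$ and $f$ from $V_J$. If $|w|>\eta$, let $(U,H)\in\mathcal M_k$ be within $\eta$ of $(e'\mathbf Z,f'\mathbf Z)$, as in Lemma A.3. If $|w|\le\eta$, let $U$ be the standardization of $e'\mathbf Z$, and let $H$ be an independent $N(0,1)$ variable. In both cases,

$$\mathcal W(e'\mathbf Z,U)\le\eta,\qquad d(U,H)\le D^*+\sqrt2\,\eta+o(1).$$

Choose $b,s$ with $b^2+s^2\le1$ attaining $d(U,G)$. Since $z$ is independent of $e$, Lemma A.4 gives

$$\mathcal W\{Y,(be+sz)'\mathbf Z\}\le d(U,G)+\eta+o_P(1).$$

The net in Step 3 contains a point within $\eta$ of $be+sz$. Moving to it adds at most $\sqrt2\,\eta$ to the distance. Proposition 1 now yields $D(\hat\beta)\le d(U,G)+3\eta+o_P(1)$, which proves (3.1). □

## APPENDIX II: PROOF OF THEOREM 2

Let $h_j$ be the Hermite polynomials, orthonormal under $N(0,1)$, and put $\Lambda_s(x,y)=\sum_js^jh_j(x)h_j(y)$. For unit vectors $v$ and $\tilde v$,

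$$E\{h_i(v'\mathbf G)h_j(\tilde v'\mathbf G)\}=I(i=j)(v'\tilde v)^j.$$

Mehler's formula gives

$$\Lambda_s(y,y)=(1-s^2)^{-1/2}\exp\{sy^2/(1+s)\},\tag{A.6}$$

and shows that the density of $P_v$ with respect to $P_0$ at $(u,x)$ is $E\{\Lambda_\rho(H,v'x)\mid U=u\}$. In this appendix, *negligible* means smaller than any power of $1/p$.

(i) Let $\tau=\log^2p$, and define the truncated density

$$\ell_v(u,x)=E\{\Lambda_\rho(H,v'x)I(|H|\le\tau)\mid U=u\}.$$

By (A.1), the truncation removes negligible mass. Expand $\ell_v-1=\sum_{j\ge0}\rho^jc_j(u)h_j(v'x)$. For $j\le k$, (2.3) gives

$$c_j(U)=-E\{h_j(H)I(|H|>\tau)\mid U\},$$

whose second moment is negligible. For all $j\ge1$, we have $Ec_j(U)^2\le E\{h_j(H)^2I(|H|\le\tau)\}$. With $r=v'\tilde v$ and inner products in $L_2(P_0)$,

$$\langle\ell_v-1,\ell_{\tilde v}-1\rangle=\sum_{j\ge0}(\rho^2r)^jEc_j(U)^2.\tag{A.7}$$

Choose $c\in(0,1/2)$ with $(k+1)(1/2-c)>a$. If $|r|\le p^{c-1/2}$, then (A.6) with $s=\tau^{-2}$ bounds the terms with $j>k$ by a total of $C(|r|\tau^2)^{k+1}$. In that case (A.7) is $o(1/n)$. For arbitrary $r$, (A.6) with $s=\rho^2$ bounds the modulus of (A.7) by $1+p^{1/2}e^{\tau^2}$. For independent uniform $v$ and $\tilde v$, we have $P(|r|>p^{c-1/2})\le2\exp(-p^{2c}/4)$. The product of these last two bounds is negligible.

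Consider a query $\psi$, with means $\pi_0$ and $\pi_v$ under $P_0$ and $P_v$. Let $\mathcal S$ be the set of $v$ for which $\pi_0$ is not admissible, and let $\sigma$ be its probability. For $v\in\mathcal S$, we have $|\pi_v-\pi_0|>1/n$ and

$$\operatorname{var}_0\psi\le\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+|\pi_v-\pi_0|\le2n(\pi_v-\pi_0)^2.$$

The number $\langle\psi-\pi_0,\ell_v-1\rangle$ differs negligibly from $\pi_v-\pi_0$. On $\mathcal S$ it is therefore nonzero, with modulus at least $\{\operatorname{var}_0\psi/(8n)\}^{1/2}$. Multiply it by its sign, integrate over $\mathcal S$, and apply the Cauchy–Schwarz inequality. This gives

$$\frac{\sigma^2}{8n}\le\int_{\mathcal S}\int_{\mathcal S}|\langle\ell_v-1,\ell_{\tilde v}-1\rangle|\,dv\,d\tilde v\le\sigma^2\,o(1/n)+\text{a negligible term}.$$

Hence $\sigma$ is negligible, uniformly in $\psi$.

Answer each query by $\pi_0$ when this is admissible, and by $\pi_v$ otherwise. With probability tending to 1, the estimator then behaves exactly as if all answers were $\pi_0$. In that run, its output $\beta=(b,\beta_1)$ is independent of $v$.

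If $|\beta|>2$, then $D(\beta)>1\ge d(U,G)$. Otherwise $\beta_1'v\to0$ in probability. By (4.1), $\beta'\mathbf X$ is within $L_2$ distance $2|\beta_1'v|$ of $bU+\beta_1'\mathbf G$. Thus $D(\beta)\ge d(U,G)-o_P(1)$.

(ii) Let $g$ have degree at most $q$. Expand it in Hermite polynomials of the normal coordinates under $P_0$, with coefficients depending on the $n$ values of $U$. Those values have the same law in both models. The Cauchy–Schwarz inequality gives

$$|Eg-E_0g|^2\le\operatorname{var}_0(g)\sum_{m=1}^qE(v'\tilde v)^m\,[t^m]\Big(1+\sum_{k<j\le q}b_jt^j\Big)^n,$$

where $[t^m]$ extracts a coefficient and $b_j=\rho^{2j}E[E\{h_j(H)\mid U\}^2]$. The terms with $1\le j\le k$ vanish by (2.3).

Since $h_j(y)=E(y+iG)^j/\sqrt{j!}$, (A.1) implies $b_j\le(Cj)^j$. Also, $0\le E(v'\tilde v)^m\le\{q/(p-1)\}^{m/2}$ for $m\le q$. The sum is therefore at most

$$\Big\{1+\sum_{k<j\le q}(Cq^{3/2}p^{-1/2})^j\Big\}^n-1.$$

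This tends to 0 when $q\le p^c$ and $(k+1)(1-3c)>2a$. □

## APPENDIX III: PROOFS OF THEOREMS 3 AND 4

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

*Lemma A.5.* Let $H$ have the same first $k\ge2$ moments as $G$. Then $\mathcal W(H,G)\le Ck^{-1/2}$. If $H$ has a log-concave density, then $\mathcal W(H,G)\le Ck^{-3/2}$. The constant $C$ is universal.

*Proof.* Since $\mathcal W(H,G)\le2$, we may assume that $k$ is large and even. Put $\omega=\sqrt k/10$ and $\Delta(\phi)=E\phi(H)-E\phi(G)$.

Suppose that $\phi^{(j)}$ is bounded, with Fourier transform supported in $[-2\omega,2\omega]$, for some $0\le j\le k$. Bernstein's inequality gives $\|\phi^{(k)}\|_\infty\le(2\omega)^k\|\phi^{(j)}\|_\infty$. By Taylor's theorem and the bound $EG^k/k!\le(e/k)^{k/2}$,

$$|\Delta(\phi)|\le2e^{-k}\|\phi^{(j)}\|_\infty.\tag{A.8}$$

Fix an even Schwartz function $\zeta$ whose Fourier transform equals 1 near 0 and is supported in $[-1,1]$. Put $\zeta_\omega(y)=\omega\zeta(\omega y)$. Since the moments of $\zeta$ of positive order vanish,

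$$\|\phi-\phi*\zeta_\omega\|_\infty\le C_j\omega^{-j}\|\phi^{(j)}\|_\infty.$$

Applying (A.8) to $\phi*\zeta_\omega$, we obtain for each fixed $j$ and every $\phi$ with bounded $j$th derivative

$$|\Delta(\phi)|\le C_j\omega^{-j}\|\phi^{(j)}\|_\infty.\tag{A.9}$$

The first assertion follows from a comparison of metrics used by Rio (2009), which we prove directly. Couple $H$ and $G$ monotonically. On the support of the coupling, the map $(x+y)/2\mapsto x-y$ is well defined and 2-Lipschitz. Extend it to a 2-Lipschitz function $\phi'$ on the line. Then $\phi(x)-\phi(y)\ge(x-y)^2/2$ on that support. By (A.9) with $j=2$,

$$\mathcal W(H,G)^2\le2\Delta(\phi)\le C\omega^{-2}.$$

Now let $H$ have log-concave density $f$ and distribution function $F$. Put $x_0=6(\log\omega)^{1/2}$. For the rest of the proof, *negligible* means smaller than any power of $1/\omega$.

We first control $f$ at unit scale. Fix a smooth $\chi$ with $I(|y|\le1/2)\le\chi(y)\le I(|y|\le1)$. By (A.9), $\Delta\{\chi(\cdot-x)\}$ is negligible uniformly in $x$. Hence, for $|x|\le x_0+10$,

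$$\int\chi(y-x)f(y)\,dy=\exp\{-x^2/2+O(1+|x|)\}.\tag{A.10}$$

Apply this at $x-1$ and $x+1$. By unimodality, $\log f(x)\ge-x^2/2-C(1+|x|)$ for $|x|\le x_0+9$. On $[x,x+1/2]$, log-concavity gives $f\ge\min[f(x),\{f(x)f(x+1)\}^{1/2}]$. Combined with (A.10) and the lower bound at $x+1$, this gives the corresponding upper bound. Thus

$$\log f(x)=-x^2/2+O(1+|x|)\qquad\text{for }|x|\le x_0+8.$$

Concavity now implies $|(\log f)'(x)|\le C(1+|x|)$ for $|x|\le x_0+7$. On this interval, $f''\le f\{(\log f)'\}^2$ as measures.

Fix $|x|\le x_0$, and put $\psi=\chi(\cdot-x)(f-\varphi)$. The preceding bounds show that

$$\psi''\le b\,dy\quad\text{on the whole line},\qquad b=e^{C(1+|x|)}\varphi(x).\tag{A.11}$$

We turn this one-sided bound into a bound on $F-\Phi$, in the spirit of the one-sided Bohr inequality of Hörmander (1954).

Let $\iota(y)=I(y\le0)$. The function $\iota-\iota*\zeta$ is bounded and rapidly decreasing, and its Fourier transform vanishes near 0. It therefore equals $\Psi''$ for a bounded, rapidly decreasing $\Psi$. By (A.8), replacing $\iota(y-x)$ by $\Psi''\{\omega(y-x)\}$ changes $\Delta$ negligibly. Multiplying by $\chi(y-x)$ also changes it negligibly, by rapid decay. Integrating by parts twice, we get

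$$F(x)-\Phi(x)=\omega^{-2}\int\Psi\{\omega(y-x)\}\,\psi''(dy)+\text{a negligible term}.\tag{A.12}$$

Let $K(y)=C(y-\sin y)/y^3$, with $C$ so large that $K\ge|\Psi|$. This function is integrable, and its Fourier transform is supported in $[-1,1]$. Put $K_\omega(y)=K\{\omega(y-x)\}$. Since $b\,dy-\psi''$ is a positive measure, the integral in (A.12) has modulus at most

$$2b\int K_\omega\,dy-\int K_\omega\,\psi''(dy)=\frac{2b}{\omega}\int K\,dy-\Delta\{K_\omega''\,\chi(\cdot-x)\}.$$

The last term is negligible. Indeed, $\|K_\omega''\|_\infty\le C\omega^2$, the function $\chi$ differs negligibly from $\chi*\zeta_\omega$, and (A.8) applies after this replacement. As $\varphi(x_0)$ is a constant multiple of $\omega^{-18}$, we conclude that

$$|F(x)-\Phi(x)|\le\omega^{-3}e^{C(1+|x|)}\varphi(x),\qquad|x|\le x_0.$$

Evaluate this inequality at $x\pm t$, where $t=\omega^{-3}e^{C'(1+|x|)}$ and $C'$ is a sufficiently large constant. For $|x|\le x_0-1$ and large $\omega$ we have $t\le1$, and we obtain $F(x-t)<\Phi(x)<F(x+t)$. Hence $|Q_H\{\Phi(x)\}-x|\le t$. These values of $x$ contribute $O(\omega^{-6})$ to

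$$\mathcal W(H,G)^2=\int[Q_H\{\Phi(x)\}-x]^2\varphi(x)\,dx.$$

Since $EH^4=3$, the Cauchy–Schwarz inequality bounds the remaining contribution by $C\,P(|G|>x_0-1)^{1/2}=\omega^{-9+o(1)}$. □

*Proof of Theorem 3.* Let $(U,H)\in\mathcal M_k$. Conditionally on $U$, couple $H$ optimally with a standard normal variable $G$. Then $G$ is independent of $U$, and

$$d(U,G)-d(U,H)\le\{E(H-G)^2\}^{1/2}.$$

Lemma A.5, applied to the conditional laws, gives both upper bounds. For $\mathcal{LC}$ we use the fact that these conditional laws are log-concave.

For the lower bounds, we may assume that $k$ is large, since $R_k$ is nonincreasing. Put $t=4\sqrt k$. Let $\psi_j$ be the Hermite functions, orthonormal in $L_2(dx)$, so that $\psi_j$ is a polynomial of degree $j$ times $e^{-x^2/2}$. Define

$$r(x)=\sum_{j=0}^k\psi_j(x)\int\cos(ty)\psi_j(y)\,dy.$$

The $\psi_j$ are eigenfunctions of the Fourier transform, so the $j$th integral has modulus at most $\sqrt{2\pi}|\psi_j(t)|$. Mehler's formula gives $\sum_j2^{-j}\psi_j(t)^2\le e^{-t^2/3}$, whence $|\psi_j(t)|\le e^{-2k}$ for $j\le k$. As $|\psi_j|\le1$ and $|\psi_j''|\le2(j+2)$, we have $|r|\le1/4$ and $|r''|\le1$ for large $k$.

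For $0<\alpha\le1/4$, let $H$ have density $(1+h)\varphi$, where

$$h(x)=\alpha\{\cos(tx)-r(x)\}.\tag{A.13}$$

By construction, $h$ is orthogonal under $\varphi$ to all polynomials of degree at most $k$. Thus $H$ is well defined and symmetric, and its first $k$ moments are normal.

The law of $H$ belongs to $\mathcal P_3$. Indeed, multiplying a density by a factor between $1/2$ and $3/2$ multiplies its Poincaré constant by at most 3 (Holley and Stroock 1987). If $\alpha=1/(4t^2)$, then $\{\log(1+h)\}''\le h''/(1+h)\le1$, so $H$ is also log-concave.

Let $U$ be an independent standard normal variable, and let $Y$ have the law of $H$. Then $(U,H)\in\mathcal M_k$, $d(U,H)=0$, and $d(U,G)=\min_{s\ge0}\mathcal W(H,sG)$. For $s<1/2$, this distance is at least $1/2$. For $s\ge1/2$, it is at least

$$t^{-1}\{E\cos(tH)-E\cos(tsG)\}\ge t^{-1}(\alpha/4-e^{-t^2/8}).$$

Take $\alpha=1/4$ for $\mathcal P_L$, and $\alpha=1/(4t^2)$ for $\mathcal{LC}$. □

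*Proof of Theorem 4.* (i) The set $\mathcal M_{k^*}$ is compact, and both $d(U,H)$ and $d(U,G)$ are continuous on it. By the definition of $k^*$, there is $\epsilon'\in(0,\epsilon/2)$ such that $d(U,H)\le2\epsilon'$ implies $d(U,G)\le\epsilon/2$. Theorem 1 with a margin of at most $\epsilon'$ gives the first assertion.

If $1<a<k^*/2$, choose an integer $k$ with $2\le k<k^*$ and $2a<k+1$. Some pair in $\mathcal M_k$ has $d(U,H)=0<d(U,G)$. Apply Theorem 2(i) to that pair.

(ii) Suppose that $(U,H)\in\mathcal M_k$ and that $bU+sH$ has the law of $Y$. It suffices to show that $s=0$ when $k$ is large in terms of $A$. Otherwise we may take $s>0$, changing the sign of $H$ if necessary.

Put $U_1=(bU-y_0)/s$, and let $F$ be the distribution function of the nonnegative variable $U_1+H$. Then $F(2t)\le AF(t)$ and $F(1)>0$. The conditional law of $H$ is supported on $[-U_1,\infty)$, and by Lemma A.5 it is within $Ck^{-1/2}$ of $N(0,1)$. Hence, for large $k$, we have $U_1\ge2^{i_k}$ almost surely, where the positive integers $i_k$ depend only on $k$ and tend to infinity.

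Chebyshev's inequality, applied conditionally, gives $P(U_1\le t)\le2F(t+2)$. Thus $P(U_1<2^{i+1})\le2A^{i+2}F(1)$. Fix an even $m$ with $2^m\ge2A$, and let $k\ge m$. On the event $2^i\le U_1<2^{i+1}$, the inequality $U_1+H\le1$ forces $|H|\ge2^{i-1}$. By Markov's inequality and (2.3),

$$F(1)\le\sum_{i\ge i_k}2A^{i+2}F(1)\,2^{-m(i-1)}E(G^m)\le C(A)\,2^{-i_k}F(1).$$

This is impossible for large $k$.

(iii) Let $m=3$ for the exponential target and $m=4$ for the uniform target. Then $\kappa_m(Y)\ne0$, while the first $m-1$ moments of $Y$ are normal. Taking $H=Y$ and an independent standard normal $U$ shows that $k^*\ge m$.

Conversely, let $(U,H)\in\mathcal M_m$ and $Y=bU+sH$, so that $b^2+s^2=1$. Put $\Xi=bH-sU$, and let $q_y$ be the conditional density of $\Xi$ given $Y=y$. The joint density of $(Y,\Xi)$ is log-concave, and the density of $Y$ is log-affine on its support. Therefore

$$q_{(y_1+y_2)/2}\{(x_1+x_2)/2\}\ge\{q_{y_1}(x_1)q_{y_2}(x_2)\}^{1/2}.$$

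This is the equality case of the Prékopa–Leindler inequality. By Dubuc (1977), three probability densities so related are translates of one another, with the middle shift equal to the average of the other two. Hence $\Xi-cY$ is independent of $Y$ for some constant $c$. As $\Xi$ and $Y$ are uncorrelated, $c=0$.

Since $H=sY+b\Xi$, the joint cumulant of $H$ and $m-1$ copies of $Y$ equals $s\kappa_m(Y)$. But by (2.3), all moments of $(U,H)$ of order at most $m$ agree with those of $(U,G)$, so this cumulant is zero. Thus $s=0$, and $k^*=m$.

(iv) From (A.13), choose independent, symmetric, non-normal variables $H_1,H_2,\ldots$ with laws in $\mathcal{LC}\cap\mathcal P_3$. Let $m_j$ be the least $m\ge3$ with $\kappa_m(H_j)\ne0$, and arrange that $m_1<m_2<\cdots$. Put

$$Y=\sum_{j\ge1}2^{-j/2}H_j.$$

Its law belongs to $\mathcal{LC}\cap\mathcal P_3$. For $j\ge2$, write $Y=\alpha U+2^{-j/2}H_j$, where $\alpha>0$ and $U$ is the standardized sum of the other terms. Then $(U,H_j)\in\mathcal M_{m_j-1}$ and $d(U,H_j)=0$.

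Suppose that $bU+sG$ had the law of $Y$. Comparing cumulants of order $m_1$ would give $|b|=\alpha$. As $U$ is symmetric, comparing cumulants of order $m_j$ would then give $\kappa_{m_j}(H_j)=0$, a contradiction. Hence $d(U,G)>0$. Since $m_j\to\infty$, we have $k^*=\infty$. □
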